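# Block-wise L-BFGS Can Fail on Strongly Convex Losses Unless Its Memory Is One

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed quasi-Newton methods such as mL-BFGS split the parameters into blocks and let each node run L-BFGS on its own slice of the parameter and gradient changes. Without the split, BFGS and L-BFGS converge on every smooth strongly convex loss. We show that the split destroys this guarantee for every memory $M\ge 2$, including full BFGS. With exact gradients and exact line search, the iterates can converge to a non-stationary point of a $C^\infty$ loss whose Hessian is everywhere arbitrarily close to the identity. Every block measures curvature exactly one along the run. With any constant step size in $(0,1]$, any momentum and any update period, mL-BFGS can have unbounded iterates. Memory one is different: damped self-scaling BFGS with one fresh pair per block converges for every partition and every momentum coefficient.

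## 1 Introduction

Training a model amounts to solving
$$\min_{\theta\in\mathbb R^D}\ \mathcal L(\theta).$$
L-BFGS preconditions the gradient using $M$ pairs $(s,y)$ of parameter and gradient changes. For large models these pairs are expensive to store. Niu et al. (2023) therefore divide the parameters among $p$ nodes in their mL-BFGS algorithm. Node $i$ keeps only the slices $(s^i,y^i)$ and builds its own matrix from them. Damping keeps the measured curvature $s^{i\top}y^i/\|s^i\|^2$ in a fixed positive interval.

For $p=1$, convergence on smooth strongly convex losses is classical (Powell, 1976; Liu & Nocedal, 1989). For $p>1$, however, a slice of a secant pair need not be a secant pair of a diagonal Hessian block. On a quadratic with Hessian $A$,
$$y^i=A_{ii}s^i+\sum_{j\ne i}A_{ij}s^j .$$
Each node thus attributes to its own step the gradient change caused by the others. This raises a basic question: *does the convergence theorem for BFGS survive the split into blocks?*

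We find that the answer depends on the memory. Our contributions are the following.

1. For every $2\le M\le\infty$, block-wise BFGS with exact line search can converge to a non-stationary point of a $C^\infty$ loss with condition number arbitrarily close to one (Theorem 1). The published BFGS counterexamples known to us need a nonconvex or nonsmooth loss.

2. For every finite $M\ge2$, mL-BFGS can have unbounded iterates on a strongly convex loss, however small its step size (Theorem 2). This refutes the convergence guarantee stated for it.

3. For $M=1$, with the pair refreshed at each step, the method converges for every partition and momentum coefficient (Theorem 3). The memory threshold in Theorem 1 is therefore sharp.

## 2 Preliminaries

Gradients $g_t=\nabla\mathcal L(\theta_t)$ are exact throughout, and superscripts denote blocks. We study
$$\theta_{t+1}=\theta_t-\eta_tH_tg_t,\qquad H_t=\operatorname{diag}(H_t^1,\dots,H_t^p),\qquad H_0=I. \tag{1}$$

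**Damping.** Fix $0<\sigma_L<1<\sigma_H$ and $0<\tau_0\le1$. A block that receives slices $(s,y)$ with $s\neq0$ stores $(s,\hat y)$, where $\hat y=s+\tau(y-s)$ and $\tau$ is the largest number in $(0,\tau_0]$ such that
$$\sigma_L\|s\|^2\le s^\top\hat y\le\sigma_H\|s\|^2. \tag{2}$$
This is the rule of Niu et al., except that we also allow $\tau_0=1$. They leave the case $s=0$ unspecified. We let the block then empty its buffer. A block with an empty buffer uses the identity.

**Block matrices.** A block starts from $\gamma I$ and applies the BFGS update
$$H'\mapsto V^\top H'V+\frac{ss^\top}{s^\top\hat y},\qquad V=I-\frac{\hat ys^\top}{s^\top\hat y}, \tag{3}$$
for its last $M$ pairs, oldest first. The *scaled* method, used in mL-BFGS, takes $\gamma=s^\top\hat y/\|\hat y\|^2$ from the newest pair. The *unscaled* method takes $\gamma=1$. For $M=\infty$ the latter is full BFGS in each block.

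**Schedules.** Let $\beta\in[0,1)$. In the *immediate* schedule, the pair
$$s_t=\beta s_{t-1}+\theta_{t+1}-\theta_t,\qquad y_t=\beta y_{t-1}+g_{t+1}-g_t,\qquad s_{-1}=y_{-1}=0, \tag{4}$$
enters $H_{t+1}$. For $\beta=0$ these are the ordinary secant pairs.

The *periodic* schedule is that of mL-BFGS. Let $\mathcal M_{\theta,t}=\beta\mathcal M_{\theta,t-1}+(1-\beta)\theta_t$ with $\mathcal M_{\theta,0}=\theta_0$, and define $\mathcal M_{g,t}$ likewise. For $k\ge2$, the pair
$$s_k=\mathcal M_{\theta,kT}-\mathcal M_{\theta,(k-1)T},\qquad y_k=\mathcal M_{g,kT}-\mathcal M_{g,(k-1)T} \tag{5}$$
first enters $H_{kT+1}$.

## 3 Failure of Block-wise L-BFGS

We first identify the pairs responsible for failure, then state the two counterexamples. All proofs are in the appendix.

### 3.1 Twisted Pairs: What Damping Does Not Detect

Let $J$ be the rotation of $\mathbb R^2$ by a right angle. In a two-dimensional block, a pair with $s\ne0$ has *twist* $\kappa\ge0$ if
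$$y=s+\tau_0^{-1}\kappa Js. \tag{6}$$
Its measured curvature is one, so $\tau=\tau_0$ and $\hat y=s+\kappa Js$. Smoothness bounds $\|y^i\|$ only in terms of the whole step. A block that moves much less than the others can therefore receive a very large twist.

**Lemma 1.** *For a pair with twist $\kappa$, put $u=\pm s/\|s\|$, $n=Ju$ and $v=n-\kappa u$. The update (3) maps $H'\succ0$ to*
$$H=uu^\top+Wvv^\top,\qquad W=n^\top H'n. \tag{7}$$
*If $H'$ was itself produced by an update with a pair $(s',\hat y')$, then $W\ge(n^\top s')^2/s'^\top\hat y'$.*

**Analysis.** By (7), $u^\top Hu=1+W\kappa^2$. In the scaled method with $M=1$, we have $W=\gamma=1/(1+\kappa^2)$, so this quantity stays below two. With $M\ge2$, the previous pair bounds $W$ below whenever the two steps are not parallel. The matrix then grows like $\kappa^2$.

### 3.2 Exact Line Search: Convergence to a Wrong Point

**Theorem 1.** *Fix $2\le M\le\infty$, either choice of scaling, any damping parameters and $\varepsilon\in(0,1)$. There are a point $\theta_0\in\mathbb R^8$ and a loss $\mathcal L\in C^\infty(\mathbb R^8)$ with*
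$$(1-\varepsilon)I\preceq\nabla^2\mathcal L\preceq(1+\varepsilon)I$$
*such that (1), with four blocks of size two, ordinary secant pairs and exact line search, has these properties:*

1. *$s_t^{i\top}y_t^i=\|s_t^i\|^2>0$ for all $t$ and $i$.*
2. *The step sizes $\eta_t$ tend to zero doubly exponentially.*
3. *The iterates converge to a point $\theta_\infty$ with $\|\nabla\mathcal L(\theta_\infty)\|\ge1/2$.*

In the construction, two blocks take turns. One holds a large matrix, which forces the shared step size to be small. The other barely moves, receives a still larger twist, and dominates the next step. The step sizes are summable, so the remaining blocks stall.

**Remark 1.** For $\tau_0=1$, damping never acts on this run, so the theorem also covers the undamped method. Nor does it help to skip pairs whose measured curvature leaves an interval around one. The steps satisfy the strong Wolfe conditions for every Armijo constant at most $(1-\varepsilon)/2$.

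### 3.3 Constant Step Size: Unbounded Iterates

Without a line search, a large matrix produces a large step. Momentum does not prevent this.

**Theorem 2.** *Fix $2\le M<\infty$, $T\ge1$, $\beta\in[0,1)$ and any damping parameters, and put $\ell=\sigma_L(1-\beta)/2$. For every $\eta\in(0,1]$ there are $\theta_0\in\mathbb R^3$ and $\mathcal L\in C^2(\mathbb R^3)$ with $\frac\ell2I\preceq\nabla^2\mathcal L\preceq2I$ such that (1), with two blocks, the periodic schedule and $\eta_t=\eta$, satisfies $\limsup_t\|\theta_t\|=\infty$.*

**Remark 2.** After subtracting its minimum, this loss satisfies the assumptions of Niu et al. with one sample and with constants independent of $\eta$. Their Lemma 4 and Theorem 2 would then give linear convergence for small $\eta$. The error is in their Lemma 4, which asserts $\sigma_H^{-1}I\preceq H\preceq(M+1)\sigma_L^{-1}I$. Its proof uses $V^\top V\preceq I$, whereas a twisted pair has $\|V\|^2=1+\kappa^2$.

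## 4 Theoretical Guarantees

In this section we assume:

**AS 1.** $\mathcal L$ is differentiable and $\lambda$-strongly convex, with $\lambda>0$.

**AS 2.** $\nabla\mathcal L$ is $\Lambda$-Lipschitz.

### 4.1 Convergence Analysis for Memory One

With scaling and $M=1$, the matrix (7) has determinant $1/(1+\kappa^2)$. No uniform lower eigenvalue bound is available, so the usual descent proof does not apply. Instead we show that a stalled block recovers. Put $q_t^i=g_t^{i\top}H_t^ig_t^i$.

**Lemma 2.** *Consider the scaled method with $M=1$ and the immediate schedule. Suppose that $\inf_t\eta_t>0$, $g_t^\top H_tg_t\to0$ and $y_t\to0$. For every $\epsilon>0$ there is $t_0$ such that, whenever $t\ge t_0$ and $\|g_t^i\|,\|g_{t+1}^i\|\ge\epsilon$,*
$$q_{t+1}^i\ge4q_t^i>0,\qquad \|\theta_{t+1}^i-\theta_t^i\|\le\sqrt{q_{t+1}^i}.$$

Different blocks might still stall at different times. Strong convexity rules this out.

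**Theorem 3.** *Under AS 1–2, consider the scaled method with $M=1$ and the immediate schedule, for any partition and any $\beta\in[0,1)$. Choose the step sizes by exact line search, by a Wolfe line search, or as a constant in $(0,\sigma_L/(2\Lambda)]$. Then $\theta_t$ converges to the minimizer from every starting point.*

Theorems 1 and 3 together answer the question of Section 1.

**Corollary 1.** *Scaled, damped block-wise L-BFGS with ordinary secant pairs and exact line search converges to the minimizer for all partitions, starting points and losses satisfying AS 1–2 if and only if $M=1$.*

### 4.2 A Safeguard for Larger Memory

For larger memory, it suffices to control the length of $\hat y$ as well. This needs no communication between nodes. The argument is standard (Liu & Nocedal, 1989; Curtis, 2016), and we record it as a repair for mL-BFGS.

**Proposition 1.** *Fix $\Gamma>0$ and $M<\infty$, and decrease $\tau$ when necessary so that $\tau\|y-s\|\le\Gamma\|s\|$. Then, in either schedule, the scaled method satisfies $\xi I\preceq H_t\preceq\Xi I$ with*
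$$\xi=\frac{\sigma_L}{(M+1)(1+\Gamma)^2},\qquad \Xi=\frac{M+1}{\sigma_L}\Big(\frac{1+\Gamma}{\sigma_L}\Big)^{2M}.$$
*Under AS 1–2, each step with $\eta\le1/(\Lambda\Xi)$ multiplies $\mathcal L-\min\mathcal L$ by at most $1-\eta\lambda\xi$.*

## 5 Related Works

Sliced secant pairs appear in the parallel method of Mokhtari et al. (2016) and in mL-BFGS. Partitioned BFGS (Griewank & Toint, 1982; Griewank, 1991) differs in using true secant pairs of separate element functions. The Block BFGS method of Gao & Goldfarb (2016) updates one matrix along several directions and does not partition it. Several decentralized or safeguarded methods enforce eigenvalue bounds by regularization or stronger conditions on the pairs (Eisen et al., 2016; Zhang et al., 2022; Li, 2026). Our counterexamples show that condition (2) cannot replace such safeguards.

Ordinary BFGS can fail on nonconvex losses (Dai, 2002; Mascarenhas, 2004; Diao, 2026). Failures of BFGS-type methods on nonsmooth convex losses appear in Asl & Overton (2018) and Xie (2026). Closest to Theorem 1 is the counterexample of Liu et al. (2026) for the DFP update. It also has a Hessian close to the identity, but uses inexact Wolfe steps and a Hessian that is only Hölder continuous. Theorem 1 concerns a different method and holds with exact steps and a $C^\infty$ loss. Prescribing an orbit and then interpolating a loss is standard in this literature, and our cutoff corrections have the same form as theirs.

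The idea that memoryless quasi-Newton and conjugate gradient methods recover when steps become small goes back at least to Shanno (1978) and Gilbert & Nocedal (1992). Lemma 2 is a statement of this kind for a single block, with damping and momentum, and with no line search condition imposed on that block.

## 6 Conclusion

Splitting BFGS into blocks can destroy convergence under arbitrarily weak coupling, even when every block measures ideal curvature. One pair per block is safe, and two are not. The counterexamples use constructed losses and starting points, so they do not measure how often failure occurs in training. We leave open whether it can occur on a quadratic, and whether Theorem 3 extends to the periodic schedule.

## A Appendix

Section A.1 proves Lemma 1 and two tools. Sections A.2 and A.3 construct the counterexamples. Sections A.4 and A.5 prove the positive results.

### A.1 Proof of Lemma 1 and Two Tools

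*Proof of Lemma 1.* We have $s^\top\hat y=\|s\|^2$ and $V=I-(u+\kappa n)u^\top=nv^\top$. This gives (7). The bound on $W$ follows from $H'\succeq s's'^\top/s'^\top\hat y'$. ∎

**Lemma 3.** *Use the notation of Lemma 1.*

*(a) If $\kappa\le1$ and $aI\preceq H'\preceq bI$ with $0<a\le1\le b$, then $\frac a3I\preceq H\preceq3bI$. If $\kappa=0$, the factors $3$ can be omitted.*

*(b) For $g\ne0$, put $e=u^\top g$, $\zeta=v^\top g$, $d=Hg=eu+W\zeta v$, $u'=d/\|d\|$ and $n'=Ju'$. For any $W'>0$, a pair with twist zero and step parallel to $d$ updates $uu^\top+W'vv^\top$ to*
$$u'u'^\top+w\,n'n'^\top,\qquad w=\frac{W^2\zeta^2+W'e^2}{\|d\|^2}. \tag{8}$$

We allow $W'\ne W$ because L-BFGS rebuilds its matrix at each iteration.

*Proof.* The matrix $uu^\top+vv^\top$ has determinant $1$ and trace $2+\kappa^2$, which proves (a). Since $\det(u,v)=1$, we have $n'^\top u=-W\zeta/\|d\|$ and $n'^\top v=e/\|d\|$. Now (b) follows from (7). ∎

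**Bumps.** Fix a smooth function $\chi$ supported in the open unit ball and equal to one on the ball of radius $1/2$. The *bump* with center $c$, radius $\rho$ and slope $\phi$ is
$$\psi(\theta)=\chi\big((\theta-c)/\rho\big)\,\phi^\top(\theta-c).$$
Its gradient is $\phi$ within distance $\rho/2$ of $c$ and zero at distance at least $\rho$. For each $m\ge0$,
$$\|D^m\psi\|_\infty\le C_m\|\phi\|\rho^{1-m}. \tag{9}$$

### A.2 Proof of Theorem 1

**Step 1: the orbit.** We first define sequences without reference to a loss. Given $g_t$ and $H_t$, set
$$d_t=H_tg_t,\qquad \eta_t=\frac{g_t^\top d_t}{\|d_t\|^2},\qquad s_t=-\eta_td_t,\qquad g_{t+1}=g_t+y_t. \tag{10}$$
The four blocks are called $X,Y,Z,S$. The slices of $y_t$ are given by (6) with the following twists.

| Pair $t$ | $X$ | $Y$ | $Z$ | $S$ |
|---|---|---|---|---|
| $0$ | $\omega$ | $\omega$ | $\omega$ | $\omega$ |
| $1$ | $1$ | $1$ | $\omega$ | $K$ |
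| even $t\ge2$ | $\kappa_{t+1}$ | $0$ | $0$ | $0$ |
| odd $t\ge3$ | $0$ | $\kappa_{t+1}$ | $0$ | $0$ |

Here $0<\omega\le\tau_0/8$ is small, $K$ is large, $\kappa_3=K^{1/2}$ and $\kappa_{t+1}=\kappa_t^{7/4}$. By (6) and (10),
$$s_t^\top g_{t+1}=s_t^\top g_t+\|s_t\|^2=0. \tag{11}$$

Put $\delta=10^{-3}$. Let $r\in(0,\delta/2]$ be a small absolute constant, fixed in Step 5. Define $r_3=r_4=r$ and $r_{t+2}=r\,r_t^3$. Then $\log(1/r_t)=O(3^{t/2})$. Since $7/4>\sqrt3$, for each fixed $m$,
$$\sum_{t\ge3}t\,\kappa_t^{-1/4}r_t^{-m}\ \text{ is finite for all }K>1\text{ and tends to }0\text{ as }K\to\infty. \tag{12}$$

We write $o_t$ for any quantity bounded in norm by $C\kappa_t^{-1/4}r_t^{-C}$, with $C$ independent of $t$, $K$ and $\omega$. An $o_{t+1}$ is also an $o_t$, and so is an $o_t$ divided by a fixed power of $r_{t+2}$. Only finitely many constants $C$ occur. By (12), we may take $K$ so large that all these errors, and their sums over $t$, are as small as required.

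**Step 2: the first three steps.** We have $\eta_0=1$ and $g_1^i=\tau_0^{-1}\omega Js_0^i$. With $u=s_0^i/\|s_0^i\|$, Lemma 1 gives $d_1^i=\gamma\|g_1^i\|(n-\omega u)$, where $\gamma$ is the same in all blocks. Hence
$$s_1^i=-\|g_1^i\|\,\frac{n-\omega u}{1+\omega^2},\qquad g_1^i+s_1^i=\omega Js_1^i,\qquad g_2^i=(\omega+\kappa/\tau_0)Js_1^i,$$
where $\kappa$ is the twist of pair $1$ in block $i$. Each $\|g_2^i\|$ is thus a fixed positive multiple of $\|g_0^i\|$. Choose $g_0$ so that
$$\|g_2^X\|=\|g_2^Y\|=\delta,\qquad \|g_2^Z\|=\|g_2^S\|=1.$$
Using block $Z$ for the first inequality, we obtain
$$\|s_1\|\ge\frac{\tau_0}{2\omega}\ge4,\qquad \|s_1\|\le\|y_0-s_0\|=\frac{\omega}{\tau_0}\|s_0\|,\qquad \|y_1-s_1\|\le2. \tag{13}$$

Now take $u=s_1^i/\|s_1^i\|$. The vector $n=Ju$ is orthogonal to the vector $v$ of pair $0$. Since $M\ge2$, the matrix $H_2^i$ has the form (7) with $W=1/(1+\omega^2)$. Also $g_2^i=\|g_2^i\|n$, so $e=0$ and
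$$d_2^i=W\|g_2^i\|(n-\kappa u).$$
Block $S$ dominates this direction, and
$$\eta_2=\Theta(K^{-2}),\quad \|s_2\|=\Theta(K^{-1}),\quad \|y_2-s_2\|=O(K^{-3/2}),\quad g_3=g_2+O(K^{-1}). \tag{14}$$

**Step 3: the invariant.** Call the twists $K,\kappa_3,\kappa_4,\dots$ *large*. A block is *active* at time $t$ if its pair $t-1$ has a large twist. Thus $S$ is active at time $2$, after which $X$ and $Y$ alternate. The pair that an active block receives next has twist zero.

For $t\ge3$, let $i$ be the active block. Put
$$u_t=\frac{d_{t-1}^i}{\|d_{t-1}^i\|},\qquad e_t=u_t^\top g_t^i,\qquad G_t=|(Ju_t)^\top g_t^i|,$$
and let $W_t$ be the coefficient in (7) for $H_t^i$. We prove by induction that
$$\begin{gathered}
e_t\ge r_t,\qquad W_t\ge r_t^2,\qquad G_t\ge\delta/4,\\
\|g_t^X\|,\|g_t^Y\|\le2\delta,\qquad \tfrac12\le\|g_t^Z\|,\|g_t^S\|\le2.
\end{gathered} \tag{15}$$

We also need bounds on the matrices. Each recursion (3) starts from $\gamma I\preceq I$. It contains at most two twists in $(0,1]$, and these come first. By Lemma 3(a), the norm is at most $9$ before the first large twist. After a large twist and the following zero twist, the norm is $\max(1,w)$, with $w$ as in (8) and $W'\le9$.

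At active time $2$, we have $w=1/(1+K^2)$. Step 4 shows that $w\le1$ at each later active time, for every $W'\le9$. Using this at the active times before $t$ gives
$$W_t\le9,\qquad \|H_t^j\|\le9\ \text{ for inactive }j,\qquad H_t^Z\succeq I/18. \tag{16}$$
The last bound follows from Lemma 3(a), since $\gamma\ge1/2$ in block $Z$.

**Step 4: one step.** Assume (15) and (16) at time $t$. Work in the active block, drop indices, and use the notation of Lemma 3(b). Then $\zeta=\pm G-\kappa e=-\kappa e(1+o_t)$. Since $d=(e-W\kappa\zeta)u+W\zeta n$,
$$N:=\|d\|=W\kappa^2e(1+o_t),\qquad u'=u+o_t,$$
$$P:=g^\top d=e^2+W\zeta^2=W\kappa^2e^2(1+o_t).$$
Let $Q$ and $R$ be the sums of $g_t^{j\top}d_t^j$ and of $\|d_t^j\|^2$ over the inactive blocks. Both are bounded by absolute constants, and block $Z$ gives $Q\ge1/72$. Therefore
$$\eta_t=\frac{P+Q}{N^2+R}=\frac{1+o_t}{W\kappa^2}. \tag{17}$$

The active block moves a distance $e(1+o_t)$. Since $\kappa_{t+1}/\kappa_t^2=\kappa_t^{-1/4}$, the step and the gradient change of every inactive block are $o_t$. In particular,
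$$y_t-s_t=o_t. \tag{18}$$

The new gradient of the active block is $g^+=g-\eta_td$. Its components are
$$u'^\top g^+=\frac{P-\eta_tN^2}{N}=\frac{\eta_tR-Q}{N}=-\frac QN(1+o_t),\qquad |n'^\top g^+|=G+o_t. \tag{19}$$
For every $W'\le9$, formula (8) gives $w=\kappa^{-2}(1+o_t)\le1$, as Step 3 required.

Since $M\ge2$, the next matrix of this block has the form (8). Its next direction is
$$d^+=(u'^\top g^+)u'+w(n'^\top g^+)n'.$$
The acute angle $\vartheta_t$ between the lines spanned by $d^+$ and $u'$ therefore satisfies
$$\tan\vartheta_t=\frac{W_te_tG_t}{Q}(1+o_t). \tag{20}$$

**Step 5: the induction.** In block $X$, the direction $d_2$ makes an angle of $45^\circ$ with both $g_2$ and the line of $s_1$. By (14) and Lemma 1, $e_3,G_3\to\delta/\sqrt2$ as $K\to\infty$, and $W_3\ge1/2$. Thus (15) holds at time $3$, and Step 4 applies there.

In block $Y$, formula (8) with $e=0$ and $\kappa=1$ gives $H_3^Y=u'u'^\top+\frac12n'n'^\top$. As $K\to\infty$, both $g_3^Y$ and $g_4^Y$ tend to $\delta(u'\pm n')/\sqrt2$. The direction $d_3^Y$ thus becomes parallel to $2u'\pm n'$, so
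$$e_4\to\frac{3\delta}{\sqrt{10}},\qquad G_4\to\frac{\delta}{\sqrt{10}},\qquad \liminf W_4\ge\frac15.$$
Hence (15) holds at time $4$, and $G_3,G_4\ge0.3\,\delta$.

Now suppose that (15) holds through time $t+1$. By (20),
$$c\,r_t^3\le\tan\vartheta_t\le 9\cdot72\cdot2\delta\,e_t(1+o_t)\le2e_t$$
for an absolute constant $c>0$. Since $G_t\ge\delta/4$ and $e_t\le2\delta$, we can fix $r$ so small that $G_t\sin\vartheta_t\ge2r\,r_t^3=2r_{t+2}$.

The block active at time $t$ is inactive at time $t+1$, so its gradient changes by $o_t$ in that step. Its next frame is $u_{t+2}=d^+/\|d^+\|$. Equation (19) and Lemma 1 give
$$e_{t+2}=G_t\sin\vartheta_t+o_t,\qquad G_{t+2}=G_t\cos\vartheta_t+o_t,\qquad W_{t+2}\ge\sin^2\vartheta_t.$$
It follows that
$$r_{t+2}\le e_{t+2}\le\frac{e_t}{10},\qquad W_{t+2}\ge r_{t+2}^2,\qquad G_{t+2}\ge(1-2e_t^2)G_t-|o_t|. \tag{21}$$

Along either parity, the numbers $2e_t^2$ sum to less than $10^{-5}$. Hence $G_{t+2}\ge\delta/4$. In step $j$, the inactive gradients change by $o_j$, and by (19) the norm of the active gradient increases by at most $|o_j|$. Summing over $j$ proves the remaining bounds in (15). This closes the induction.

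All block gradients, and hence all block steps, are nonzero. This gives property 1. Equation (17) gives $\eta_t\le2\kappa_t^{-2}r_t^{-2}$, which is property 2.

**Step 6: the loss.** Define
$$\phi_t=-\sum_{j\ge t}(y_j-s_j),\qquad \theta_t=g_t-\phi_t.$$
The series converges by (18), and $\theta_{t+1}-\theta_t=s_t$. By (14), Step 4 and (21), we have $\sum_{t\ge2}\|s_t\|\le1/2$. Thus $\theta_t$ converges.

The block active at time $t\ge3$ moves by $e_t(1+o_t)$ in that step. By (21) and (12), all its later steps have total length at most $e_t/8+r_t/8$. Since $r_t$ is nonincreasing,
$$\|\theta_j-\theta_t\|\ge\tfrac12\max(r_j,r_t)\qquad(j,t\ge3,\ j\ne t). \tag{22}$$

Let $\psi_t$ be the bump centered at $\theta_t$ with the following radius and slope.

| $t$ | Radius | Slope |
|---|---|---|
| $0,1$ | $\Vert s_t\Vert/4$ | $\phi_t$ |
| $2$ | $\Vert s_2\Vert/2$ | $\phi_2-\phi_3$ |
| $t\ge3$ | $r_t/4$ | $\phi_t$ |

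By (13), (14) and (22), each ball contains no iterate except its center, with one exception: $\theta_2$ lies in the inner half of the ball around $\theta_3$. Put
$$\mathcal L(\theta)=\tfrac12\|\theta\|^2+\sum_{t\ge0}\psi_t(\theta).$$
For every $m\ge0$, (18) and (12) give
$$\sum_{t\ge3}\|\phi_t\|r_t^{-m}\le\sum_{j\ge3}j\,|o_j|\,r_j^{-m}<\infty.$$
By (9), the series defining $\mathcal L$ converges uniformly with all its derivatives. Hence $\mathcal L\in C^\infty$ and $\nabla\mathcal L(\theta_t)=\theta_t+\phi_t=g_t$.

The Hessians of $\psi_0$ and $\psi_1$ are $O(\omega/\tau_0)$ by (13). That of $\psi_2$ is $O(K^{-1/2})$ by (14). The sum of the remaining Hessians tends to zero uniformly as $K\to\infty$, by (12). Choosing $\omega$ small and then $K$ large gives $\|\nabla^2\mathcal L-I\|\le\varepsilon$.

By strict convexity and (11), $\eta_t$ is the exact line search step. So (10) is the run of the algorithm on $\mathcal L$. Finally, $\|g_t^Z\|\ge1/2$ gives property 3. ∎

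### A.3 Proof of Theorem 2

Write $\theta=(x,z)\in\mathbb R^2\times\mathbb R$, with $z_0=1$ and $x_0$ arbitrary. We prescribe the gradients
$$g_t=(x_t+\phi_t,\ \ell z_t),\qquad \phi_t=\frac{a_t-\beta a_{t-1}}{1-\beta},\qquad a_0=\phi_0=0,$$
and choose the vectors $a_t\in\mathbb R^2$ below.

**The scalar block.** Its matrix always lies in $[1,1/\sigma_L]$. Put $\nu=1-\eta(1-\beta)/2$. Then $\nu\le z_{t+1}/z_t\le1-\eta\ell$, so
$$\|\theta_j-\theta_t\|\ge\eta\ell\nu^t\qquad(j\ne t), \tag{23}$$
whatever happens in the other block.

**The planar block.** From now on $s_k$, $y_k$ and $H_t$ refer to this block. The moving average of $\phi_t$ is $a_t$, so
$$y_k-s_k=a_{kT}-a_{(k-1)T}. \tag{24}$$
Changing $a_t$ by a vector $h$ leaves $x_j$ and $H_j$ unchanged for $j\le t$. It changes $x_{t+1}$ by $-\eta H_th/(1-\beta)$, and the moving average of $x$ at time $t+1$ by $-\eta H_th$.

Suppose that only finitely many $a_t$ are nonzero. Eventually all stored pairs have $y=s$, and then $H_t=I$. Since $\max(\beta,1-\eta)<\nu$, both $x_t$ and its moving average are $o(\nu^t)$. Thus $s_k=o(\nu^{kT})$. We modify such a run near a late time $kT$ in four stages.

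1. We arrange that $s_{k-1}\ne0$. If infinitely many $s_j$ are nonzero, this only requires choosing $k$. Otherwise, give $a_{(k-1)T-1}$ an arbitrarily small nonzero value. The matrices remain the identity through time $kT-1$. Indeed, for $T\ge2$ the new pair has $y=s$ by (24). For $T=1$, the newest pair entering $H_{k-1}$ is pair $k-2$, whose step is still zero.

2. Take a unit vector $u\perp s_{k-1}$ and numbers $0<\epsilon\le b$. Choose $a_{kT-1}$ so that $s_k=\epsilon u$. This does not change $s_{k-1}$. If $s_k^0$ is the value of $s_k$ before this stage, then $\|a_{kT-1}\|\le(\|s_k^0\|+\epsilon)/\eta$.

3. Put $a_{kT}=a_{(k-1)T}+bJu$. By (24), pair $k$ has twist $\kappa=\tau_0b/\epsilon$. Since $M\ge2$, Lemma 1 and (2) give $W\ge1/\sigma_H$. Hence $\|H_{kT+1}u\|\ge\kappa^2/\sigma_H$.

4. Put $a_{kT+1}=\pm bu$. The two resulting values of $x_{kT+2}$ are at least $2\eta b\kappa^2/\sigma_H$ apart. Choose a sign for which
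$$\|x_{kT+2}\|\ge\frac{\eta\tau_0^2b^3}{\sigma_H\epsilon^2}.$$

By taking $k$ large, and then $b$ and the change in stage 1 small, we make the addition to $\sum_t\|\phi_t\|\nu^{-t}$ arbitrarily small, uniformly in $\epsilon\le b$. Decreasing $\epsilon$ then makes $\|x_{kT+2}\|$ arbitrarily large.

The modified run again has finitely many nonzero $a_t$. We can therefore repeat the procedure at later times without changing earlier iterates. Given $c>0$, let the $j$th repetition add at most $c2^{-j}$ to the sum and produce an iterate of norm at least $j$. The resulting run is unbounded and satisfies $\sum_t\|\phi_t\|\nu^{-t}\le c$.

**The loss.** Let $\psi_t$ be the bump with center $\theta_t$, radius $\eta\ell\nu^t/2$ and slope $(\phi_t,0)$. Put
$$\mathcal L(x,z)=\tfrac12\|x\|^2+\tfrac\ell2z^2+\sum_t\psi_t(x,z).$$
By (9), the series converges in $C^2$, and for small $c$ its Hessian has norm at most $\ell/2$. By (23), $\nabla\mathcal L(\theta_t)=g_t$ for all $t$. ∎

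### A.4 Proofs of Lemma 2 and Theorem 3

The projection $V$ in (3) satisfies $\|V\|\le\|s\|\|\hat y\|/s^\top\hat y$. For the scaled method with one stored pair,
$$H^{-1}=\gamma^{-1}\Big(I-\frac{ss^\top}{\|s\|^2}\Big)+\frac{\hat y\hat y^\top}{s^\top\hat y}.$$
Together with (2) and (3), these facts give
$$\frac\gamma2I\preceq H\preceq\frac2{\sigma_L}I,\qquad H\succeq\frac{ss^\top}{s^\top\hat y},\qquad H\hat y=s. \tag{25}$$

*Proof of Lemma 2.* Fix a block and omit its superscript. Let $b\in(0,1]$ bound $\|y_j\|$ for all $j\ge t_0-1$. Increasing $t_0$ makes $b$ as small as we wish. Constants $C$ depend only on $\epsilon$, $\sigma_L$ and $\sigma_H$.

Consider $t\ge t_0$ with $\|g_t\|\ge\epsilon$. Write $g,H,q$ for the quantities at time $t$, and $(s,y)$ for pair $t-1$. For large $t_0$ we have $q<\epsilon^2$. So $H\ne I$, and $H$ is built from this pair.

By (25), $\gamma\le2q/\epsilon^2$. Since $\sigma_L\|s\|^2\le\gamma\|\hat y\|^2$, for large $t_0$,
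$$\|s\|\le C\sqrt q\,\|\hat y\|\le\tfrac12\|\hat y\|.$$
Also $\|\hat y\|\le\tau b+\|s\|$, so $\|\hat y\|\le2\tau b$. Therefore
$$\|s\|\le C\tau b\sqrt q. \tag{26}$$
By (25) and (2), both $|s^\top g|$ and $|g^\top Hs|$ are at most $C\sqrt q\,\|s\|$. Using $\tau y=\hat y-(1-\tau)s$, $H\hat y=s$ and (26), we obtain
$$|s^\top g|\le Cbq,\qquad |s^\top y|\le\frac{C\|s\|^2}{\tau}\le Cbq,\qquad |g^\top Hy|\le\frac{C\sqrt q\,\|s\|}{\tau}\le Cbq. \tag{27}$$

By (4), $g_{t+1}-y_t=g_t-\beta y_{t-1}$. Taking the inner product with $s_t=\beta s_{t-1}-\eta_tH_tg_t$ gives the identity
$$\eta_t\big(q_t-\beta g_t^\top H_ty_{t-1}\big)=\beta s_{t-1}^\top g_t-\beta^2s_{t-1}^\top y_{t-1}-s_t^\top g_{t+1}+s_t^\top y_t.$$
Applying (27) at times $t$ and $t+1$ yields
$$\eta_t(1-Cb)q_t\le2Cb\,(q_t+q_{t+1}).$$
Since $\inf_t\eta_t>0$, a small enough $b$ forces $q_{t+1}\ge4q_t$. Finally, (26) gives
$$\|\theta_{t+1}-\theta_t\|\le\|s_t\|+\|s_{t-1}\|\le\sqrt{q_{t+1}}$$
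for small $b$. ∎

*Proof of Theorem 3.* We may assume that $g_t\ne0$ for all $t$. Put $d_t=H_tg_t$. By (25), $\|d_t\|^2\le(2/\sigma_L)\,g_t^\top d_t$. Each step size rule gives constants $\underline\eta,c>0$ such that
$$\eta_t\ge\underline\eta,\qquad \mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge c\,\eta_tg_t^\top d_t. \tag{28}$$
For a constant step, AS 2 gives $c=1/2$. For Wolfe constants $c_1,c_2$, take $c=c_1$ and $\underline\eta=(1-c_2)\sigma_L/(2\Lambda)$. An exact step satisfies $\eta_t\ge g_t^\top d_t/(\Lambda\|d_t\|^2)$ and decreases the loss by at least $\frac\lambda2\eta_t^2\|d_t\|^2$, which also gives (28).

Thus the iterates are bounded, $\eta_tg_t^\top d_t\to0$ and $g_t^\top d_t\to0$. Strong convexity and descent imply
$$\tfrac\lambda2\|\theta_{t+1}-\theta_t\|^2\le\eta_tg_t^\top d_t\to0.$$
By AS 2 and $\beta<1$, also $y_t\to0$. Lemma 2 therefore applies.

Among all limit points of the iterates, choose $\bar\theta$ with the largest number of nonzero gradient blocks. Let $\mathcal I$ be the set of these blocks. If $\mathcal I$ is empty, every limit point is the minimizer and we are done.

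Otherwise, choose $\epsilon,\rho>0$ such that the gradient of each block in $\mathcal I$ has norm at least $\epsilon$ within distance $2\rho$ of $\bar\theta$. The iterates cannot eventually stay in this ball, since Lemma 2 would then make $q_t^i$ unbounded for $i\in\mathcal I$.

Take times $t_k\to\infty$ with $\theta_{t_k}\to\bar\theta$. Let $t_k'$ be the first later time at which the distance from $\bar\theta$ is at least $\rho$. The steps tend to zero, so along a subsequence $\theta_{t_k'}\to\theta'$ with $\|\theta'-\bar\theta\|=\rho$. For $i\in\mathcal I$ and large $k$, Lemma 2 gives
$$\|\theta_{t_k'}^i-\theta_{t_k}^i\|\le\sum_{t=t_k+1}^{t_k'}\sqrt{q_t^i}\le2\sqrt{q_{t_k'}^i}\to0.$$
Hence $\theta'$ and $\bar\theta$ agree on the blocks in $\mathcal I$.

These blocks also have nonzero gradient at the limit point $\theta'$. By the choice of $\bar\theta$, all other blocks have zero gradient at both points. Therefore
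$$\big(\nabla\mathcal L(\theta')-\nabla\mathcal L(\bar\theta)\big)^\top(\theta'-\bar\theta)=0,$$
which contradicts AS 1. ∎

### A.5 Proof of Proposition 1

Decreasing $\tau$ moves $s^\top\hat y/\|s\|^2$ toward one, so (2) still holds. In addition, $\|\hat y\|\le(1+\Gamma)\|s\|$. Hence
$$\|V\|\le\frac{1+\Gamma}{\sigma_L},\qquad \sigma_L\le\frac{\|\hat y\|^2}{s^\top\hat y}\le\frac{(1+\Gamma)^2}{\sigma_L}.$$
The second pair of bounds applies in particular to $1/\gamma$. Each update satisfies
$$\|H\|\le\|V\|^2\|H'\|+\frac1{\sigma_L},\qquad \|H^{-1}\|\le\|H'^{-1}\|+\frac{\|\hat y\|^2}{s^\top\hat y}.$$
Applying these at most $M$ times gives $\xi I\preceq H_t\preceq\Xi I$. For $\eta\le1/(\Lambda\Xi)$, AS 2 and then AS 1 give
$$\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge\tfrac\eta2\,g_t^\top H_tg_t\ge\eta\lambda\xi\big(\mathcal L(\theta_t)-\min\mathcal L\big).\qquad∎$$
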